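# Learning Permutation Groups in Polylogarithmic Time with Nearly Cubic Work

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a randomized parallel algorithm which learns an arbitrary permutation group $G\le S_n$, from examples or from generators, in $(\log n)^{O(1)}$ time and $n^3(\log n)^{O(1)}$ total work. It determines the order of $G$ and decides inclusion and equality. Afterwards, each membership test or uniformly random element takes polylogarithmic time and $n^2(\log n)^{O(1)}$ work.

Up to logarithmic factors, the work equals the running time of the best published sequential algorithm. Previously, for general groups, nearly cubic work came with at least linear parallel time, and polylogarithmic time came with an unspecified polynomial number of processors.

The algorithm has two main components. One finds generators for the kernel of a homomorphism in four rounds of sampling, without a presentation of the image. The other treats all orbits simultaneously by comparing them in pairs, without computing socles or composition series.

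## 1. INTRODUCTION

### 1.1. Motivation

A group $G\le S_n$ may have exponentially many elements, but $O(n\log n)$ random examples suffice to generate it. The difficulty lies in turning the examples into a membership test. The classical method of Sims [2] stabilizes one point after another, and each step waits for the previous one.

Azhar and Reif [1] studied how far this learning process can be parallelized with few processors. For general groups they obtained $O(n^3\log n)$ sequential time, and $O(n\log n)$ parallel time on $n^2$ processors. They reached polylogarithmic time only for two-groups, by a reduction to linear systems.

The corresponding problem for a group given by generators has two separate histories.

- **Sequential algorithms.** The $O(n^6)$ bound of Furst, Hopcroft and Luks [3] was lowered to $O(n^5)$ by Jerrum [4] and Knuth [5], and to nearly $n^4$ by Babai, Luks and Seress [6]. The Monte Carlo algorithm of Babai, Cooperman, Finkelstein, Luks and Seress [7] takes nearly $n^3$ time. We know of no published bound with a smaller exponent.
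- **Parallel algorithms.** After work on abelian groups [8], solvable groups [9], and groups with bounded nonabelian composition factors [10], Babai, Luks and Seress [11] placed the general problem in NC. Their theorem remains the basic tool for parallel computation with groups (see, for instance, [12,13]). It guarantees polynomially many processors, but not a number close to the sequential running time.

We show that both goals can be met by one algorithm, for all groups.

### 1.2. Learnability in Parallel

We use Valiant's model [14] with positive examples. The learner draws elements from an unknown distribution on $G$. It must produce a test which rejects everything outside $G$ and accepts all but an $\epsilon$ fraction of the distribution. As usual for classes closed under intersection [15], the hypothesis is the group generated by the examples.

Our machine is a CRCW PRAM with $O(\log n)$-bit words and a source of random integers. *Work* means the total number of operations. Logarithms have base two, $n$ is sufficiently large, and $\tilde O$ suppresses powers of $\log n$.

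DEFINITION 1.2.1. *A computation is* fast *if its parallel time is $(\log n)^{O(1)}$. An event has* high probability *if, for any prescribed constant $\alpha$, the constants in the algorithm can be chosen so that it fails with probability at most $n^{-\alpha}$.*

All lists have polynomial length. Every randomized subroutine below succeeds with high probability and is called polynomially many times. We may therefore assume in each proof that earlier calls have succeeded. A run which exceeds its resource bounds is stopped.

### 1.3. Overview of Results and Organization

THEOREM 1.3.1. *Let $G\le S_n$ be given by $d\le n^{O(1)}$ generators. A fast randomized algorithm with $\tilde O(n^3+dn)$ work constructs, with high probability, a representation of $G$ from which each of the following is obtained fast with $\tilde O(n^2)$ work:*

1. *the order of $G$;*
2. *the answer to whether a given permutation lies in $G$;*
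3. *a uniformly random element of $G$.*

*A permutation outside $G$ is never accepted.*

Section 2 describes the representation. Section 3 shows how to generate kernels. Section 4 finds a convenient quotient of the action on one orbit. Section 5 combines these quotients and proves Theorem 1.3.1. Section 6 treats learning, inclusion, equality and related problems. It also shows that the number of group multiplications we use to compute kernels is optimal up to logarithmic factors.

Several ingredients come from earlier work. The plan of descending through quotients on all orbits at once, and of separating nonabelian factors by commutators, is that of [10,11]. Random subproducts and generator reduction come from [6,7]. Further credits appear where the ideas are used. The steps which make the cubic bound possible here are the kernel algorithm of Section 3.2 and the pairwise refinement of Section 5.2.

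The result has limits. The algorithm is Monte Carlo, and its powers of $\log n$ are large. It does not produce the Sims table for a prescribed ordering of the points. We obtain neither a work exponent below three nor membership in $\mathrm{NC}^2$. The classification of finite simple groups enters through Theorem 2.1.1.

## 2. GROUPS, QUOTIENTS, AND TOWERS

### 2.1. Fundamentals

Permutations act on the right. If $H$ acts on $\Delta$, then $H^\Delta$ is the induced permutation group. An *orbital* is an orbit on ordered pairs. The *support* of a permutation is the set of points it moves. For the standard facts used below, see [16].

The *length* of a finite group $P$ is the largest number of strict inclusions in a chain of subgroups. It is at most $\log|P|$. Thus $\ell_0=\lceil n\log n\rceil$ bounds the length of every subgroup of $S_n$.

We store group elements together with their action on $O(n)$ auxiliary points. A product or an inverse, both counted as a *multiplication*, costs $O(n)$ work. Long products are evaluated on balanced trees. Sorting, list ranking, connected components and rooted spanning forests can be computed fast with nearly linear work [17,18].

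We use two published results.

THEOREM 2.1.1 (Maróti [19], sharpening Cameron [20]). *A primitive group $L$ of degree $b$ satisfies one of the following.*

1. *$A_m^r\le L\le S_m\wr S_r$, acting on $r$-tuples of $k$-subsets of an $m$-set, with $1\le k\le m/2$ and $b=\binom mk^r$.*
2. *$L$ is one of four Mathieu groups.*
3. *$|L|\le b^{1+\log b}$.*

THEOREM 2.1.2 (Kaltofen and Pan [21]). *A nonsingular $N\times N$ matrix over a finite field can be inverted, with constant success probability, in $(\log N)^{O(1)}$ parallel arithmetic steps and $N^3(\log N)^{O(1)}$ arithmetic operations.*

An alleged inverse can be checked by multiplication, so repetition gives high probability. Our fields are $GF(p)$ with $p\le n$.

### 2.2. The Tower of Quotients

DEFINITION 2.2.1. EXPLICIT QUOTIENT. *Let $\pi:H\to Q$ be a homomorphism onto a permutation group of degree $O(n)$. A* section *is a map $\sigma:Q\to H$ with $\pi(\sigma(q))=q$ for all $q$. The pair $(\pi,\sigma)$ is an* explicit quotient *if $|Q|$ is known and we can evaluate $\pi$, evaluate $\sigma$, and draw a uniform element of $Q$, each fast with $\tilde O(n^2)$ work.*

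DEFINITION 2.2.2. TOWER OF QUOTIENTS. *A tower of quotients for $G$ is a chain*
$$G=G_0\rhd G_1\rhd\cdots\rhd G_h=1,\qquad h=\tilde O(1),$$
*together with explicit quotients $(\pi_i,\sigma_i)$, where $\pi_i:G_{i-1}\to Q_i$ has kernel $G_i$.*

LEMMA 2.2.1. *A tower of quotients supports the three operations of Theorem 1.3.1 within the stated bounds.*

PROOF. Every element of $G$ is uniquely a product $\sigma_h(q_h)\cdots\sigma_1(q_1)$ with $q_i\in Q_i$. This gives the order and the uniform elements.

To test a permutation $g$, replace it by $g\,\sigma_i(\pi_i(g))^{-1}$ for $i=1,\dots,h$. Reject if a step of an evaluation is undefined, and otherwise accept exactly when the final permutation is the identity. If $g\in G$, the permutation after step $i$ lies in $G_i$, so $g$ is accepted. Conversely, an accepted permutation is a product of values of the sections. ∎

All our sections are evaluated by multiplying known elements of $G$. Hence acceptance is correct even if the construction of the tower has failed.

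### 2.3. An Illustrative Example

Let $G=S_5^t$ act on $t$ disjoint sets of five points. Stabilizing the points in turn takes $4t$ proper steps. A tower of quotients needs only two. The first maps $G$ onto $C_2^t$ by the signs, and the second is the identity map of $A_5^t$.

In general the orbits are not independent. The even weight vectors in $C_2^t$, for $t\ge3$, show that cyclic quotients can be pairwise independent without being jointly independent. They will require linear algebra. For perfect quotients, pairwise independence is enough.

Pairs can also reveal structure. Let $V=GF(2)^3$, and let $(V\times V)\rtimes GL(3,2)$ act on two copies of $V$. Each orbit gives the perfect group $AGL(3,2)$. The kernel on one orbit acts on the other as its group of translations. We have thus found a normal subgroup, and can replace both quotients by $GL(3,2)$. Our algorithm looks inside a perfect quotient only when such a comparison requires it.

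## 3. RANDOMIZED ALGORITHMS FOR FINITE GROUPS

### 3.1. Finding Generators

A *random subproduct* of a list $Y=(y_1,\dots,y_M)$ is $y_1^{e_1}\cdots y_M^{e_M}$, where the $e_i$ are independent uniform bits. The first two lemmas are standard [6,7].

LEMMA 3.1.1. *If a subgroup $H$ does not contain $Y$, a random subproduct of $Y$ lies outside $H$ with probability at least $1/2$.*

PROOF. Let $y_i$ be the last entry outside $H$, and fix all bits except $e_i$. The two possible products are $uv$ and $uy_iv$, with $v\in H$. They cannot both lie in $H$. ∎

LEMMA 3.1.2. *Let $\rho$ be a distribution on a group of length at most $\ell$. With high probability, $O((\ell+\log n)/\epsilon)$ independent samples generate a subgroup $H$ with $\rho(H)\ge1-\epsilon$. In particular, $O(\ell+\log n)$ random subproducts of a generating list generate the group.*

PROOF. While the subgroup generated so far has mass less than $1-\epsilon$, the next sample enlarges it with probability greater than $\epsilon$. There are at most $\ell$ enlargements, so the Chernoff bound gives the first claim. For the second, take $\epsilon=1/4$ and use Lemma 3.1.1. ∎

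Subproducts of very long lists are too expensive. The next lemma is a parallel form of the generator reduction of [7]. The device of isolating one factor in a product also underlies the codes of [22].

LEMMA 3.1.3. *Let $Y$ be a list of $M$ elements, and let $\pi$ be a homomorphism such that $\langle\pi(Y)\rangle$ has length at most $\ell$. With $\tilde O(M)$ multiplications we can compute fast a list of $\tilde O(\ell)$ elements of $\langle Y\rangle$ whose images generate $\langle\pi(Y)\rangle$.*

PROOF. Put $\lambda=C(\ell+\lceil\log n\rceil)$ for a large integer constant $C$. Set $Y_0=Y$, and form $Y_{i+1}$ by keeping each entry of $Y_i$ with probability $1/2$. After $O(\log n)$ steps the list is empty with high probability.

For each $i$, repeat the following $O(\log n)$ times: throw the entries of $Y_i$ independently into $2\lambda$ boxes, and output the product of each nonempty box.

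In the analysis, identify elements with their images. Scan $Y_i$, and call an entry *new* if it is not generated by the earlier entries which were kept. Each new entry is kept with probability $1/2$, and at most $\ell$ new entries are kept. With high probability there are therefore at most $\lambda$ new entries. In particular, at most $\lambda$ entries of $Y_i$ lie outside $\langle Y_{i+1}\rangle$.

In one repetition, each of these entries avoids the boxes of all the others with probability at least $1/2$. So with high probability each such entry $y$ occurs in an output $uyv$ with $u,v\in\langle Y_{i+1}\rangle$. By downward induction on $i$, the outputs generate $\langle Y_i\rangle$. ∎

We refer to this operation as *reducing* a list.

LEMMA 3.1.4. *Let $A$ and $B$ be lists of $\tilde O(1)$ elements of a group $H$, lying in normal subgroups $N_A$ and $N_B$ respectively. Suppose that their images under a homomorphism generate the same group $P$, of length at most $\ell=\tilde O(1)$. With $\tilde O(1)$ multiplications we can find $\tilde O(1)$ elements of $N_A\cap N_B$ whose images generate the derived group $P'$.*

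PROOF. Begin with all commutators $[a,b]$, where $a\in A$ and $b\in B$. Their images have normal closure $P'$ in $P$. Now repeat $\ell$ times: adjoin the conjugates of the current list by the entries of $A$, and reduce. The image grows strictly until it is normal in $P$. Every element formed lies in $N_A\cap N_B$. ∎

### 3.2. Constructing Generators for a Kernel

Let $H=\langle Y\rangle$, and let $\pi:H\to Q$ be onto, with kernel $K$ and section $\sigma$. Write $\bar g=\pi(g)$. Schreier's lemma gives $|Y||Q|$ generators for $K$, and $|Q|$ may be exponential. We sample two kinds of elements of $K$ instead:
$$c(a,b)=\sigma(a)\sigma(b)\sigma(ab)^{-1},\qquad e(s,a)=s\,\sigma(a^{-1}\bar s)^{-1}\sigma(a)^{-1}.$$
Here $a,b$ are uniform in $Q$, and $s$ is a random subproduct of $Y$, all independent.

The following lemma is modeled on the self-correction argument of Blum, Luby and Rubinfeld [23]. Its subgroups are not assumed to be normal.

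LEMMA 3.2.1. *Let $H_0\le H_1\le H_2\le H_3\le K$. Suppose that*

1. $\mathrm{Prob}(c(a,b)\notin H_0)\le1/100$;
2. $\mathrm{Prob}(e(s,a)\notin H_0)\le1/100$;
3. $\mathrm{Prob}(\sigma(a)H_i\sigma(a)^{-1}\not\le H_{i+1})\le2/100$ *for $i=0,1,2$.*

*Then $H_3=K$.*

PROOF. Call $a\in Q$ *good* if $\sigma(a)H_i\sigma(a)^{-1}\le H_{i+1}$ for $i=0,1,2$, and $c(a,b)\in H_0$ for at least $9/10$ of all $b$. By Markov's inequality, the fraction of elements which are not good is at most $0.06+0.10=0.16$. Put
$$P=\{\sigma(a)\sigma(b): a,b\text{ good}\}.$$
For every $q\in Q$, both $a$ and $a^{-1}q$ are good for at least $0.68$ of all $a$. Hence $\pi(P)=Q$.

Let $g=\sigma(a)\sigma(b)\in P$. Then
$$gH_0g^{-1}\le H_2,\qquad gH_1g^{-1}\le H_3. \tag{1}$$
For any $z\in Q$ we have
$$g\sigma(z)=\bigl(\sigma(a)c(b,z)\sigma(a)^{-1}\bigr)\,c(a,bz)\,\sigma(\bar gz).$$
Consequently,
$$g\sigma(z)\in H_1\sigma(\bar gz)\quad\text{for at least }4/5\text{ of all }z. \tag{2}$$

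Now take $g_1,g_2,g_3\in P$ with $\bar g_1\bar g_2=\bar g_3$. Some $z$ satisfies the inclusion in (2) for all three pairs $(g_2,z)$, $(g_1,\bar g_2z)$ and $(g_3,z)$. For this $z$, using (1),
$$g_1g_2\sigma(z)\in g_1H_1\sigma(\bar g_2z)\subseteq H_3g_1\sigma(\bar g_2z)=H_3\sigma(\bar g_3z)=H_3g_3\sigma(z).$$
Thus
$$g_1g_2\in H_3g_3. \tag{3}$$

Let $X=H_3P$. By (3) and $\pi(P)=Q$, we have $XP\subseteq X$. By (1), we have $XH_0\subseteq X$. So the subgroup $J=\{g\in H:Xg=X\}$ contains $H_0P$.

By the second hypothesis, with probability at least $0.98$ the subproduct $s$ satisfies $e(s,a)\in H_0$ for at least half of all $a$. For such an $s$, one of these $a$ also has $a$ and $a^{-1}\bar s$ good. Then
$$s=e(s,a)\,\sigma(a)\sigma(a^{-1}\bar s)\in H_0P\subseteq J.$$
Lemma 3.1.1 forces $J=H$. Since $X$ is nonempty, $X=H$.

It follows that $K=H_3(P\cap K)$. For $g\in P\cap K$, apply (3) with $g_1=g_2=g_3=g$ to obtain $g\in H_3$. ∎

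COROLLARY 3.2.1. *If $N$ is normal in $H$ and $N<K$, then $c(a,b)$ or $e(s,a)$ lies outside $N$ with probability greater than $1/100$.*

PROOF. Otherwise Lemma 3.2.1 applies with all $H_i=N$. ∎

ALGORITHM 3.2.1. KERNEL GENERATION.

INPUT: $\tilde O(n)$ generators of $H\le S_n$, and an explicit quotient $(\pi,\sigma)$.

OUTPUT: $O(n\log n)$ generators of $\ker\pi$.

BEGIN

1. Let $Z_0$ consist of $C\ell_0$ samples of $c(a,b)$ and $C\ell_0$ samples of $e(s,a)$.
2. For $i=0,1,2$, form $Z_{i+1}$ by adjoining to $Z_i$ a total of $C\ell_0$ elements $\sigma(a)u\sigma(a)^{-1}$. Each uses a fresh uniform $a$ and a fresh random subproduct $u$ of $Z_i$.
3. Return $Z_3$.

END

THEOREM 3.2.1. *For a large enough constant $C$, Algorithm 3.2.1 is correct with high probability. It is fast and uses $\tilde O(n^3)$ work.*

PROOF. Put $H_i=\langle Z_i\rangle$. Lemma 3.1.2 gives the first two hypotheses of Lemma 3.2.1. It also shows that a fresh sample $\sigma(a)u\sigma(a)^{-1}$ from round $i$ lies outside $H_{i+1}$ with probability at most $1/100$.

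If $\sigma(a)H_i\sigma(a)^{-1}\not\le H_{i+1}$, then for this $a$ the sample lies outside $H_{i+1}$ with probability at least $1/2$, by Lemma 3.1.1. This gives the third hypothesis.

There are four rounds, each with $\tilde O(n)$ independent samples costing $\tilde O(n^2)$ apiece. ∎

## 4. PARALLEL ALGORITHMS FOR A SINGLE ORBIT

In this section, $H\le S_n$ is given by $\tilde O(n)$ generators, together with their action on a set $\Delta$ of size $b\le n$. We write $L=H^\Delta$. Each construction will use $\tilde O(bn^2)$ work, so it can be run on all orbits within a cubic total.

### 4.1. Stabilizers and Blocks

LEMMA 4.1.1. *Let $\alpha_1,\dots,\alpha_k\in\Delta$, where $k=\tilde O(1)$. With $\tilde O(bn)$ multiplications we can compute fast the transversals and $\tilde O(n)$ generators for each group in the chain*
$$H\ge H_{\alpha_1}\ge\cdots\ge H_{\alpha_1\dots\alpha_k}.$$
*The points may be chosen as the computation proceeds.*

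*If $L$ has length $\tilde O(1)$ and $H$ is given by $\tilde O(1)$ generators, then $\tilde O(b)$ multiplications suffice for the corresponding chain in $L$, with all its elements lifted to $H$.*

PROOF. Find a spanning tree of the orbit of $\alpha_1$, with edges labeled by generators and their inverses. Pointer jumping gives the products along all paths from the root with $O(b\log b)$ multiplications. These products form a transversal.

Form all Schreier generators, reduce them by Lemma 3.1.3, and repeat with the next point. For the first claim, reduce with respect to the identity map and $\ell_0$. For the second, reduce with respect to the action on $\Delta$. ∎

Sifting through this chain finds an element carrying $(\alpha_1,\dots,\alpha_k)$ to any given tuple in its orbit, as a product of $k$ transversal elements. If the points form a base of $L$, we also obtain $|L|$, a section $L\to H$, and uniform elements of $L$. In the first version of the lemma, we then obtain generators of the kernel as well.

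DEFINITION 4.1.1. SMALL AND LARGE ACTIONS. *Put $\beta=\lceil\log^5n\rceil$. Repeatedly stabilize the least point of $\Delta$ which is still moved. Call $L$* small *if no point is moved after at most $\beta$ steps, and* large *otherwise.*

Lemma 4.1.1 decides which case holds. A small group has order at most $n^\beta$, and hence length $\tilde O(1)$. A large group has order greater than $2^\beta$.

LEMMA 4.1.2. *If $L$ is transitive and $b>1$, we can find fast, with $\tilde O(nb^2)$ work, a system of at least two blocks on which $L$ acts primitively. The blocks may be single points.*

PROOF. Compute the orbitals by connected components on $\Delta\times\Delta$. By Higman's criterion, $L$ is primitive exactly when every nondiagonal orbital graph is connected. These graphs have total size $O(b^2)$.

If one of them is disconnected, its components are blocks. Pass to the action on these blocks and repeat. The degree at least halves each time. ∎

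### 4.2. Passing to a Quotient

By a *rule* for a new action of $L$ we mean a fast procedure which evaluates it on an element of $L$ with $\tilde O(b^2)$ work. Restriction to an orbit, action on blocks, and the sign all have rules. The next construction is essentially due to Luks [24].

LEMMA 4.2.1. *Let $L$ be small, and let $M$ be a proper normal subgroup given by $\tilde O(1)$ generators. We can construct fast, with $\tilde O(bn^2)$ work, a rule for a transitive action of $L$ of degree between $2$ and $b$ in which $M$ acts trivially.*

PROOF. Compute stabilizer chains $(L_j)$ and $(M_j)$ for the same base $\alpha_1,\dots,\alpha_k$. Since $|M|<|L|$, there is a first $i$ for which the orbit of $\alpha_i$ under $M_{i-1}$ is shorter than its orbit under $L_{i-1}$.

Let $T$ be the $L$-orbit of $(\alpha_1,\dots,\alpha_i)$. Since $M$ is normal, $L$ permutes the $M$-orbits on $T$ transitively, and $M$ fixes each of them. This is the required action.

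By the choice of $i$, sifting in $M$ carries any tuple of $T$ to a tuple $(\alpha_1,\dots,\alpha_{i-1},\gamma)$. The $M_{i-1}$-orbit of $\gamma$ identifies the $M$-orbit of the tuple. So there are between $2$ and $b$ such orbits, and we can list a representative of each.

To evaluate the action of an element, apply it to the representatives and identify the resulting orbits. Each identification takes $\tilde O(1)$ table lookups. ∎

The next lemma is the natural action construction of [11], with its cost made explicit.

LEMMA 4.2.2. *Let $L$ be primitive and large.*

1. *If $L$ is doubly transitive, it is $A_b$ or $S_b$, and $b\ge\frac12\log^3n$.*
2. *Otherwise we can construct fast, with $\tilde O(bn^2)$ work, a rule for a nontrivial action of degree at most $b/2$.*

PROOF. Only the first case of Theorem 2.1.1 is possible. There $rk\le\log n$, and
$$\beta<\log|L|\le 2m\log^2n.$$
Hence $m\ge\frac12\log^3n$. The group is doubly transitive exactly when $rk=1$, which proves the first claim. Suppose that $rk\ge2$.

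For points $A=(A_1,\dots,A_r)$ and $B=(B_1,\dots,B_r)$, put $d_i=|A_i\setminus B_i|$. The group $A_m^r$ is transitive on the pairs with a given vector $(d_i)$. By primitivity, $L$ is transitive on the coordinates.

Call $A$ and $B$ *adjacent* if $\sum d_i=1$, and *disjoint* if every $d_i=k$. Each of these relations is an orbital. Adjacency has valency $rk(m-k)$, while every other nondiagonal orbital has valency at least $\binom{m-k}2$, which is larger. Disjointness has valency at least $(1-rk^2/m)b>b/2$. We can therefore recognize both orbitals by their sizes.

Let $A,B$ be adjacent, with $A_i\setminus B_i=\{a\}$. Let $Z$ be the set of points which are disjoint from $B$ but not from $A$. These are exactly the points disjoint from $B$ whose $i$th coordinate contains $a$. Since $m\ge3k$, the points which are disjoint from no member of $Z$ form the set
$$C_{i,a}=\{X:a\in X_i\}.$$
Thus we can compute this set with $O(b^2)$ work.

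Do this for one point $A$ and all its neighbors, and discard repetitions. This gives the $rk$ sets $C_{i,a}$ which contain $A$. Their translates by a transversal give all $rm$ sets $C_{i,a}$.

The group acts nontrivially on these sets, and $rm\le b/2$ because $b\ge\binom m2$. The action of an element is evaluated by translating the sets and sorting. ∎

DEFINITION 4.2.1. BASIC ACTION. *An action is* basic *if its image is of one of three types:*

1. cyclic: *a regular group of prime order;*
2. small perfect: *a nontrivial small group equal to its derived group;*
3. giant: *the group $A_m$ on $m\ge\frac12\log^3n$ points.*

A small perfect image need not be simple. If an image fits two descriptions, we use the type assigned by the following algorithm.

ALGORITHM 4.2.1. FINDING A BASIC ACTION.

INPUT: a nontrivial action of $H$ on $\Delta$.

OUTPUT: a rule for a basic action which factors through the given one.

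BEGIN

Repeat the following steps, writing $L$ for the current image.

1. Restrict to an orbit of length greater than one, and pass to a primitive action on blocks.
2. If $L$ is large and doubly transitive, return the sign action if some generator is odd. If all generators are even, return the current action as a giant.
3. If $L$ is large and not doubly transitive, apply Lemma 4.2.2 and go to Step 1.
4. If $L$ is small, compute $L'$. Return the action as cyclic if $L'=1$, and as small perfect if $L'=L$. Otherwise apply Lemma 4.2.1 with $M=L'$ and go to Step 1.

END

THEOREM 4.2.1. *Algorithm 4.2.1 is fast, uses $\tilde O(bn^2)$ work, and returns a basic action of degree at most $b$.*

PROOF. In Step 4, first reduce the generators with respect to the current action. Lemma 3.1.4 then gives $L'$, and Lemma 4.1.1 gives its order. A primitive abelian group is regular of prime order, so every output is basic.

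Neither the degree nor the order ever increases. Step 3 at least halves the degree. Step 4, unless it returns, at least halves an order which is at most $n^\beta$. There are therefore $\tilde O(1)$ iterations, and the composite of their rules is a rule.

Evaluating a new rule on all generators costs $\tilde O(nb^2)$. The other costs were bounded in the preceding lemmas. ∎

### 4.3. Sections for Giants

Giants have long bases, so Lemma 4.1.1 does not give a section for them. We construct a 3-cycle by the prime cycle method of [25], followed by the commutator method used in [11,26].

We need two elementary facts. The support of $[g,h]$ has size at most $3|\mathrm{supp}(g)\cap\mathrm{supp}(h)|$. If the two supports meet in exactly one point, then $[g,h]$ is a 3-cycle.

LEMMA 4.3.1. *Suppose that $H$ acts as a giant on $\{1,\dots,m\}$. We can compute fast, with $\tilde O(mn^2)$ work, elements of $H$ inducing all the cycles $(1\,2\,i)$. Any such elements give a section which is evaluated fast with $O(m)$ multiplications.*

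PROOF. Supports and cycles refer to the action on $\{1,\dots,m\}$. Since $A_m$ is $(m-2)$-transitive, Lemma 4.1.1 lets us prescribe the images of any $O(\log^2m)$ points.

*An element of small support.* Take the first primes $p_1,\dots,p_j$, stopping when their product reaches $m^{100}$. Their sum is $O(\log^2m)$, so we can find an element $g$ with cycles of all these lengths.

Let $S_i$ be the nonempty set of points whose cycle length under $g$ is divisible by $p_i$. Every cycle length is at most $m$, so
$$\sum_i|S_i|\log p_i\le m\log m.$$
Hence $|S_i|\le m/100$ for some $i$. Let $e$ be the largest divisor prime to $p_i$ of the order of $g$ on $\{1,\dots,m\}$. Then $h=g^e$ has support $S_i$.

To compute this power in $H$, keep $e$ in factored form, reduce it modulo each cycle length of the stored permutation, and rotate the cycles.

*Shrinking the support.* Suppose that $h$ has support $S$ of size $s$, with $100<s\le m/100$. Choose $\alpha\in S$ and $\gamma\notin S$, and put $\delta=\alpha^h$. Find $r_0$ which fixes $\alpha$ and sends $\gamma$ to $\delta$.

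The stabilizer $H_{\alpha\delta}$ is transitive on the other $m-2$ points. With high probability, $O(\log n)$ random subproducts of its generators are already transitive there (compare [1, Section 4.2]). Indeed, while there are at least two orbits, each is moved by the next subproduct with probability at least $1/2$. Every moved orbit merges with another, so the expected number of orbits drops to at most $3/4$ of its value.

These subproducts define a connected regular graph of degree $O(\log n)$ on $m-2$ points. Its lazy random walk has spectral gap $\Omega(1/(m^2\log n))$. A lazy random word $w$ of length $O(m^2\log^2n)$ therefore sends any one of these points to any specified point with probability at most $2/m$.

Put $r=r_0w$. The support $S^r$ of $h^r$ contains $\alpha$ but not $\alpha^h$. So $h$ does not commute with $h^r$. Moreover,
$$\mathrm E\,|S\cap S^r|\le1+2s^2/m\le3s/100.$$
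With probability at least $1/2$, the nontrivial commutator $[h,h^r]$ thus has support of size at most $18s/100$. Try $O(\log n)$ words and keep a successful one. After $O(\log m)$ repetitions, the support has size at most $100$.

*The 3-cycles.* Now prescribe $r$ to fix one point of the support and to move the others outside it. Then $[h,h^r]$ induces a 3-cycle. A stabilizer chain for its three points gives conjugates inducing every $(1\,2\,i)$. In all, we have used one power and $\tilde O(mn+m^2)$ multiplications.

*The section.* The cycle decomposition writes an even permutation as a product of an even number, $O(m)$, of transpositions $(1\,i)$. Group them in pairs and use
$$(1\,i)(1\,j)=\bigl((1\,i)(1\,2)\bigr)\bigl((1\,2)(1\,j)\bigr).$$
Each bracket is the identity, one of our 3-cycles, or the inverse of one. ∎

## 5. PARALLEL ALGORITHMS FOR ALL ORBITS

Let $H\le S_n$ be given by $\tilde O(n)$ generators. Suppose that we have basic actions $\pi_x$, indexed by $x\in X$, with images $L_x$ and kernels $K_x$. The action $\pi_x$ has degree at most $n_x$ and is evaluated fast with $\tilde O(n_x^2)$ work, where
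$$\sum_{x\in X}n_x\le n.$$

We evaluate all these actions on the generators, at a cost of $\tilde O(n^3)$, and carry them along in later multiplications. This evaluation is repeated whenever the actions are changed.

### 5.1. Cyclic Quotients

LEMMA 5.1.1. *If every $L_x$ is cyclic, we can construct fast, with $\tilde O(n^3)$ work, an explicit quotient of $H$ with kernel $\bigcap_xK_x$.*

PROOF. Let $t_p$ be the number of images of order $p$. The joint image is $Q=\prod_pQ_p$, where $Q_p$ is a subspace of $GF(p)^{t_p}$.

For each prime $p$ which occurs, take $N_p=O(t_p+\log n)$ random subproducts. Their projections span $Q_p$ by Lemma 3.1.2. Raise them to the product of the other primes which occur, computing powers by rotating cycles. The resulting elements $z_{p,j}$ have images which lie in $Q_p$ and span it. Let $A$ be the matrix whose rows are these images.

For $r\le\operatorname{rank}A$, choose uniform matrices $B$ and $C$ of sizes $r\times N_p$ and $t_p\times r$. Then $BAC$ is invertible with probability greater than $1/16$. For larger $r$, it is never invertible. Binary search with Theorem 2.1.2 therefore finds the rank, together with suitable $B$ and $C$.

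Put $R=C(BAC)^{-1}B$. The rows of $BA$ are a basis of $Q_p$, so $vRA=v$ for every $v\in Q_p$. Hence $\prod_jz_{p,j}^{(vR)_j}$ lifts $v$. Multiplying these lifts over all $p$ defines a section. The bases also give $|Q|$ and uniform elements of $Q$.

Since $\sum_pN_p=\tilde O(n)$, the construction and the evaluations have the required costs. ∎

### 5.2. Perfect Quotients

Call $x$ and $y$ *equivalent* if $K_x=K_y$, and *independent* if $K_xK_y=H$. Independence means that $\pi_x(K_y)=L_x$.

Divide the indices into *classes*. There is one class for the cyclic actions and one for the giants. For each $j\le\beta\log n$, there is a class $X_j$ of small perfect actions with $\lfloor\log|L_x|\rfloor=j$.

LEMMA 5.2.1. *For a class other than the cyclic one, we can compute fast, with $\tilde O(n^3)$ work, lists $R_y\subseteq K_y$ of length $\tilde O(1)$ with the following property for all $x,y$ in the class.*

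1. *In a small perfect class, $\pi_x(R_y)$ generates $\pi_x(K_y)$.*
2. *In the giant class, $\pi_x(R_y)$ contains a nonidentity element if and only if $K_x\ne K_y$.*

PROOF. In the first case, Lemma 4.1.1 gives generators of $K_y$. Take $O(\beta\log n)$ random subproducts. For each $x$, their images generate $\pi_x(K_y)$ by Lemma 3.1.2.

In the second case, Lemma 4.3.1 gives a section for $\pi_y$. Let $R_y$ consist of $O(\log n)$ samples of each of the elements $c(a,b)$ and $e(s,a)$ for this section. The kernels are maximal normal subgroups of $H$. So $K_x\ne K_y$ implies $K_x\cap K_y<K_y$, and Corollary 3.2.1 applies to this intersection.

The cost for one $y$ is $\tilde O(n_yn^2)$ in either case. ∎

ALGORITHM 5.2.1. PAIRWISE REFINEMENT.

INPUT: the basic actions $\pi_x$.

OUTPUT: basic actions which factor through them, such that any two in the same noncyclic class are equivalent or independent.

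BEGIN

For $j=\lfloor\beta\log n\rfloor$ down to $1$:

1. For all $x,y\in X_j$, compute $M_{xy}=\pi_x(K_y)$ and its order.
2. In parallel, for each $x\in X_j$ for which some $y$ has $1<M_{xy}<L_x$, apply Lemma 4.2.1 to one such $M_{xy}$. Then apply Algorithm 4.2.1, and replace $\pi_x$ by the result.

END

THEOREM 5.2.1. *Algorithm 5.2.1 is correct and fast, and uses $\tilde O(n^3)$ work.*

PROOF. Each $M_{xy}$ is normal in $L_x$. A replacement at least halves $|L_x|$, so it moves $x$ to a lower class, to the cyclic class, or to the giant class. After iteration $j$, the class $X_j$ and its actions never change again.

For two remaining members of $X_j$, either $M_{xy}=L_x$ or $M_{xy}=1$. In the first case they are independent. In the second, $K_y\le K_x$ and
$$|K_x:K_y|=|L_y|/|L_x|<2,$$
so they are equivalent. Any two giants are equivalent or independent because their images are simple.

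There are $\tilde O(1)$ iterations. In each, Lemma 5.2.1 supplies short generating lists for the $M_{xy}$. By Lemma 4.1.1, each order then costs $\tilde O(n_x)$ multiplications. Since $\sum_{x,y}n_x\le n^2$, Step 1 costs $\tilde O(n^3)$ work. Step 2 costs $\tilde O(n_xn^2)$ for each $x$. ∎

Pairwise independent perfect quotients are jointly independent. This is often called Ribet's lemma [27], and its commutator proof was made algorithmic in [10,11]. We need the following cost bound.

LEMMA 5.2.2. *After refinement, for any nonempty noncyclic class $X'$, we can construct fast, with $\tilde O(n^3)$ work, an explicit quotient of $H$ with kernel $\bigcap_{x\in X'}K_x$.*

PROOF. Lemma 5.2.1 identifies the equivalent pairs. Keep one representative of each equivalence class, which does not change the intersection of the kernels. If only one remains, use Lemma 4.1.1 or Lemma 4.3.1. Otherwise proceed as follows, with all indices ranging over the representatives.

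In a small perfect class, put $P_x=L_x$. For a giant, let $P_x$ be the group $A_6$ on its first six points. In both cases, $P_x$ is perfect and has length $\tilde O(1)$.

*Lists for pairs.* For each $x\ne y$, we find a list $U_{xy}\subseteq K_y$ of length $\tilde O(1)$ whose image under $\pi_x$ generates $P_x$. In a small perfect class, take $U_{xy}=R_y$.

For giants, let $\sigma_x$ be the section from Lemma 4.3.1. Choose $u\in R_y$ with $\pi_x(u)\ne1$, and a 3-cycle $\tau$ whose support is not preserved by $\pi_x(u)$. Then $v=[u,\sigma_x(\tau)]$ lies in $K_y$. Its image is a nontrivial even permutation moving at most six points.

Using $\sigma_x$, conjugate $v$ so that these points lie among the first six. Let $U_{xy}$ consist of its conjugates by the elements of $\sigma_x(A_6)$. Their images generate $A_6$, which is simple. This takes $O(n_x)$ multiplications per pair.

*Isolating one factor.* For each $x$, combine the lists $U_{xy}$ on a balanced binary tree, applying Lemma 3.1.4 at every internal node. Since $P_x'=P_x$, each resulting list still maps onto a generating list of $P_x$. It lies in every $K_y$ belonging to a leaf below its node.

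At the root we obtain a list
$$Z_x\subseteq N_x:=\bigcap_{y\ne x}K_y,\qquad\langle\pi_x(Z_x)\rangle=P_x.$$
There are at most $n^2$ nodes in all these trees, and each costs $\tilde O(1)$ multiplications.

*The section.* For a small perfect action, apply Lemma 4.1.1 to $\langle Z_x\rangle$. This gives a section $\tau_x:L_x\to N_x$.

For a giant, a search in $A_6$ finds an element of $\langle Z_x\rangle$ inducing $(1\,2\,3)$. Conjugating by values of $\sigma_x$ gives lifts of all $(1\,2\,i)$ with $O(n_x^2)$ multiplications. These lifts remain in the normal subgroup $N_x$. Thus Lemma 4.3.1 again gives a section $\tau_x:L_x\to N_x$.

The joint image of $H$ is therefore $\prod_xL_x$, with section
$$(q_x)_x\longmapsto\prod_x\tau_x(q_x).$$
It is evaluated with $\tilde O(n)$ multiplications. The order and uniform elements of each $L_x$ come from its stabilizer chain, or directly if it is a giant. ∎

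### 5.3. The Construction of the Tower

ALGORITHM 5.3.1. TOWER OF QUOTIENTS.

INPUT: $d$ generators of $G\le S_n$.

OUTPUT: a tower of quotients for $G$, with generators for its subgroups.

BEGIN

Reduce the input to $\tilde O(n)$ generators, and set $H=G$. While $H\ne1$, perform the following *stage*.

1. For every nontrivial orbit $\Omega_x$ of $H$, put $n_x=|\Omega_x|$. Choose a block system $B_x$ by Lemma 4.1.2. Keep these systems throughout the stage.
2. Call $x$ *active* if the current $H$ acts nontrivially on $B_x$. While some index is active, perform the following *round*.

   (a) For every active $x$, apply Algorithm 4.2.1 to the action on $B_x$.

   (b) Apply Algorithm 5.2.1.

   (c) Choose a class with the most members. Construct its explicit quotient by Lemma 5.1.1 or Lemma 5.2.2, and append it to the tower.

   (d) Replace $H$ by the kernel, using Algorithm 3.2.1.

END

THEOREM 5.3.1. *With high probability, Algorithm 5.3.1 constructs a tower of quotients. It is fast and uses $\tilde O(n^3+dn)$ work.*

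PROOF. The initial reduction costs $\tilde O(dn+n^2)$ work. By the preceding results, each round is fast, costs $\tilde O(n^3)$ work, and leaves $O(n\log n)$ generators. It remains to show that there are only $\tilde O(1)$ rounds.

At the end of a stage, $H$ fixes every block of every $B_x$. The largest orbit has therefore at least halved, and there are at most $\log n$ stages.

Within a stage, let $c_x$ be the composition length of $H^{B_x}$. Put
$$\Phi=\sum_xc_x,\qquad\Lambda=\beta\log n.$$
At the start of the stage, $H^{B_x}$ is primitive. If it is small, then $c_x\le\log|H^{B_x}|\le\Lambda$. If it is large, Theorem 2.1.1 gives
$$c_x\le r+\log(2^rr!)\le\Lambda.$$

A round replaces $H$ by a normal subgroup. Each image $H^{B_x}$ is therefore replaced by a normal subgroup of itself, and no $c_x$ increases.

For $x$ in the chosen class, $\pi_x$ factors through $H^{B_x}$. It is nontrivial on the old group and trivial on the new one. The new image is thus a proper normal subgroup, and $c_x$ decreases by at least one.

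There are at least $\Phi/\Lambda$ active indices and at most $\Lambda+3$ classes. Hence a round changes $\Phi$ to at most
$$\left(1-\frac1{\Lambda(\Lambda+3)}\right)\Phi.$$
Initially $\Phi\le n\Lambda$, and $\Phi$ is a nonnegative integer. The stage ends after $O(\Lambda^2\log n)=\tilde O(1)$ rounds. ∎

PROOF OF THEOREM 1.3.1. Combine Theorem 5.3.1 with Lemma 2.2.1. ∎

## 6. SOLVING PERMUTATION GROUP PROBLEMS WITH THE TOWER

### 6.1. Learning, Inclusion, and Equality

THEOREM 6.1.1. *Let $\rho$ be any distribution on an unknown group $G\le S_n$, and let $\epsilon\ge n^{-O(1)}$. From $O(n\log n/\epsilon)$ examples we can construct fast, with $\tilde O(n^3+n^2/\epsilon)$ work, a membership test for a subgroup $H\le G$ such that $\rho(H)\ge1-\epsilon$ with high probability.*

*If $\rho$ is uniform, then $O(n\log n)$ examples give $H=G$ with high probability.*

PROOF. Let $H$ be generated by the examples, and apply Lemma 3.1.2 and Theorem 1.3.1. For the last claim take $\epsilon=1/4$, since a proper subgroup has uniform mass at most $1/2$. ∎

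THEOREM 6.1.2. *For subgroups of $S_n$ given by a total of $d$ generators, the following can be done fast, with high probability and $\tilde O(n^3+dn)$ work:*

1. *testing inclusion and equality;*
2. *testing solvability;*
3. *finding generators for the kernel of the action on an invariant subset;*
4. *finding generators for a normal closure.*

PROOF. First reduce all lists to $\tilde O(n)$ generators.

For inclusion, test the generators of one group for membership in the other, in parallel. Equality is inclusion in both directions.

Every quotient in our tower is abelian or is a nontrivial perfect group. So the group is solvable exactly when the cyclic class is chosen in every round.

For a kernel, run Algorithm 5.3.1 using only the orbits inside the invariant subset, and stop when all its points are fixed. Every quotient used factors through the action on that subset. The remaining group is therefore exactly the kernel.

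For the normal closure of $H_0$ in $G$, perform two rounds. Form $H_{i+1}$ by adjoining to $H_i$ a total of $O(\ell_0)$ elements $u^g$, with $u$ a random subproduct for $H_i$ and $g$ uniform in $G$. As in Theorem 3.2.1, the set
$$T_i=\{g\in G:H_i^g\le H_{i+1}\}$$
contains more than half of $G$, for $i=0,1$. Thus $T_0T_1=G$, and $H_2$ contains every conjugate of $H_0$. All its generators lie in the normal closure, so it equals that closure. ∎

### 6.2. The Number of Multiplications

Our kernel algorithm obtains its output from the input generators by $\tilde O(n^2)$ products and powers when $d=O(n)$. A counting argument shows that this number cannot be substantially reduced.

THEOREM 6.2.1. *There are groups of degree $n$, each given by $O(n)$ generators and an invariant subset, for which obtaining generators of the kernel by products and powers requires $\Omega(n^2/\log n)$ operations.*

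PROOF. It suffices to take $n=6k$. Give $GF(2)^{2k}$ its standard generators, and let each coordinate exchange its own pair of points. For a $k\times k$ binary matrix $A$, let $(u,v)$ also act on $k$ further pairs through the coordinates of $u+Av$. The kernel on these further pairs is
$$\{(Av,v):v\in GF(2)^k\}.$$
We obtain $2^{k^2}$ different kernels as $A$ varies.

A program of $T$ products and powers, with a designated set of outputs, determines a subgroup of $GF(2)^{2k}$ without reference to $A$. Every operation adds two vectors, each of which is an input, an earlier result, or zero. Such programs yield at most
$$(T+2k+1)^{2T}\,2^{T+2k}$$
subgroups. If they yield all the kernels, then $T=\Omega(k^2/\log k)$. ∎

REMARK 6.2.1. This is not a lower bound for unrestricted algorithms, since the abelian examples above can be solved by fast matrix multiplication. It shows that a smaller work exponent for kernels would require avoiding the evaluation of permutation products one at a time, at cost $n$ each. We leave open whether this can be done for all permutation groups.
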